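# Fast Differentiable Local Ranking and Flows in Factored Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranks summarize $n^2$ comparisons, yet their soft version, a projection onto the permutahedron, costs only $O(n\log n)$. This economy is lost when items are compared within windows or through a kernel. The projection then becomes a flow problem whose capacity matrix $K$ has up to $n^2$ entries. We show that these entries never have to be listed. If $K=UV^\top$ for nonnegative factors of total size $N$, the soft ranks and their Jacobian can be computed exactly in deterministic time $N^{1+o(1)}$. This follows from a general theorem: minimum cuts and high-accuracy minimum-cost flows can be found in time almost linear in the size of a nonnegative factorization of the capacities. No sparse network can replace even one rank-one capacity matrix. We use instead a sparse network with parabolic side constraints, and show how to optimize over it. Further consequences are almost-linear time algorithms for fully connected binary Gaussian random fields and for capacity-constrained transport in fixed dimension. An extension to three factors would count triangles in almost-linear time.

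## 1 Introduction

A model can be trained by gradient descent only if its layers have useful derivatives. Discrete layers must therefore be relaxed, ideally at no extra cost. Blondel et al. (2020) achieved this for sorting and ranking. They regularize a linear program over the permutahedron and solve it exactly in $O(n\log n)$ time, where earlier relaxations needed quadratic time (Qin et al., 2010; Cuturi et al., 2019).

Their algorithm needs all pairs of items to be compared with equal weight. Many rank statistics are instead **local**. Rolling ranks and the rank transform of an image (Zabih & Woodfill, 1994) use a window. Conditional ranks use a kernel, and Kendall's $\tau$ uses pairs selected by the labels. For a matrix $K$ of comparison weights, the same construction leads to a parametric minimum cut with capacities $K$ (Djolonga & Krause, 2017). Even with almost-linear time maximum flow (Chen et al., 2022; van den Brand et al., 2023), this takes quadratic time when $K$ is dense.

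These matrices have small nonnegative factorizations, but known methods exploit them only in part. Feder & Motwani (1995) and Cabello et al. (2024) replace bicliques by stars. This solves matching problems, but it discards the capacities of individual edges. Sparsifiers for kernel graphs (Alman et al., 2020) and cardinality-based functions (Veldt et al., 2021) give approximate cuts, at a cost polynomial in the inverse accuracy. Exact methods for decomposable submodular functions lose a factor polynomial in $n$ or in the size of the summands (Ene et al., 2017; Axiotis et al., 2021).

We give what is, to our knowledge, the first flow algorithm for edge-capacitated networks whose running time is **almost linear in the size of the factorization**. Soft local ranks thus cost essentially as much as hard ones. We proceed in four steps.

- We define factored networks (§2) and write local ranks as linear programs (§3).
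- We regularize these programs, state our main theorems, and rule out a reduction to one sparse network (§4).
- We approximate rank-one capacities by parabolic constraints, optimize under such constraints, and remove the error by iteration (§5).
- We derive applications and show why the result stops at two factors (§6).

## 2 Preliminaries

We write $u(A)=\sum_{i\in A}u_i$ and $\|x\|_\ell=\sum_a\ell_a|x_a|$. A **signed circulation** is a vector on arcs with zero net flow at every node. A **circulation** is a nonnegative one. A number is **short** if it has a fixed-point representation whose length is polylogarithmic in the instance size.

**Factored networks.** A **block** on the node set $[n]$ consists of vectors $u,v\ge0$ with supports $A,B$, and costs $c\in\mathbb R^A$, $c'\in\mathbb R^B$. It stands for all the arcs $i\to j$ with $i\in A$ and $j\in B$. Such an arc has capacity $u_iv_j$ and unit cost $c_i+c'_j$. An ordinary arc is a block with $|A|=|B|=1$.

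A **factored network** is a list of blocks, with loops and parallel arcs allowed. Its capacity matrix and size are
$$K=\sum_e u_ev_e^\top=UV^\top,\qquad N=n+\sum_e\big(|A_e|+|B_e|\big).$$

A flow in a block is a matrix $0\le P\le uv^\top$. Cost and conservation depend only on its **marginals**, which range over
$$\mathcal M(u,v)=\{(P\mathbf 1,P^\top\mathbf 1):0\le P\le uv^\top\}.$$

**Minimum-ratio cycles.** We use one external algorithm.

> **Fact 1. Dynamic minimum-ratio cycles** (Chen et al., 2024)
>
> There are $\chi=m^{o(1)}$, $\chi\ge1$, and a deterministic data structure with the following properties. It stores a directed graph with $m$ arcs, vectors $x,g,c\in\mathbb R^m$, lengths $\ell>0$ and a tolerance $\eta>0$, all short. It maintains $\langle c,x\rangle$ and supports two operations.
>
> - **Update** overwrites $g_a$ and $\ell_a$ for one arc $a$, and returns $x_a$.
> - **Step** either fails, or adds to $x$ a signed circulation $\Delta$ with $\|\Delta\|_\ell\le\eta$ and $\langle g,\Delta\rangle\le-\eta/\chi$. It does not fail if some signed circulation $D\ne0$ has $\langle g,D\rangle\le-\|D\|_\ell/10$. It then reports a set of arcs with their values. This set contains every $a$ whose value has changed by more than $\eta/\ell_a$ since $a$ was last reported or updated.
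>
> Initialization and $t$ operations take time $(m+t)\chi$, and $x$ stays short.

This is their solver, built on their fully dynamic minimum-ratio cycle structure, with quality $q=m^{-o(1)}$ and step size $q\eta$. An Update is a deletion followed by an insertion. We round the amount sent around each cycle down to a power of two.

## 3 Local ranks as linear programs

Let $K\ge0$, and let $\theta\in\mathbb R^n$ have no ties between distinct items compared by $K$. The **local ranks** of $\theta$ are
$$r^K_i(\theta)=K_{ii}+\sum_j(K_{ij}+K_{ji})\,\mathbf 1[\theta_j>\theta_i].$$
Sorting each block and taking prefix sums computes them in $O(N\log N)$ time.

Let $[e_i,e_j]$ be the segment between two basis vectors. The polytope that replaces the permutahedron is the graphical zonotope (see Postnikov, 2009)
$$\mathcal P_K=\sum_{i,j}K_{ij}\,[e_i,e_j].$$
A linear function is maximized on each segment separately, so
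$$r^K(\theta)=\operatorname*{argmax}_{\mu\in\mathcal P_K}\ \langle\mu,-\theta\rangle .$$

The choice $K_{ij}=\mathbf 1[i\le j]$ gives the usual ranks and the permutahedron. One-sided counts $\sum_jK_{ij}\mathbf 1[\theta_j>\theta_i]$, for $K$ with zero diagonal, are also covered: take a row copy and a column copy of every item. For labels $\lambda$ and $K_{ij}=\mathbf 1[\lambda_i>\lambda_j]$, these counts add up to the number of discordant pairs in Kendall's $\tau$.

## 4 Differentiable local ranking

**Soft operator.** Following Blondel et al. (2020), we add quadratic regularization of strength $\varepsilon>0$:
$$r^K_\varepsilon(\theta)=\operatorname*{argmin}_{\mu\in\mathcal P_K}\ \|\mu-z\|^2,\qquad z=-\theta/\varepsilon .$$
As a Euclidean projection onto a polytope, this map is piecewise affine and $1/\varepsilon$-Lipschitz in $\theta$.

**Main results.** Our main theorem concerns flows in general.

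> **Theorem 1. Flows in factored networks**
>
> Consider a factored network of size $N$ whose weights and costs are integers of magnitude at most $W$. Let $0<\delta<1$, with $\log(W/\delta)\le\log^{O(1)}N$. In deterministic time $N^{1+o(1)}$, one can compute
>
> 1. the marginals of a feasible circulation whose cost is within $\delta$ of the minimum, and hence the exact minimum cost;
> 2. an exact minimum cut, and the maximum flow value, between two given nodes.

Lemma 2 below turns marginals into a compact description of the flow on every arc. With randomization, the circulation can be made exactly optimal (§A.4).

> **Theorem 2. Exact soft local ranks**
>
> Let $K=UV^\top$ be a nonnegative factorization of size $N$, and let $U,V,z$ have short entries. Then $r^K_\varepsilon(\theta)$ can be computed exactly in deterministic time $N^{1+o(1)}$. Each product with its Jacobian then takes $O(n)$ arithmetic operations.

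The proofs are in §A.4 and §A.5.

**Lack of a sparse substitute.** It is natural to try replacing each block by a small network with auxiliary nodes. The all-ones $n\times n$ block carries $n^2$ units in total, but only one unit between any given pair. No sparse network behaves like this, even approximately.

> **Proposition 1. Blocks cannot be sparsified**
>
> Let $A,B$ be disjoint node sets of an ordinary network. Suppose that $n^2$ units can flow from $A$ to $B$, and at most $\lambda$ units from any one node of $A$ to any one node of $B$. Then the network has at least $n^2/\lambda$ arcs.

Indeed, a flow from $A$ to $B$ splits into at most one path per arc, and each path carries at most $\lambda$.

## 5 Fast computation and differentiation

**Parabolic hubs.** A star can imitate a block when its flow is spread over many nodes. We enforce this by letting the capacity of each spoke grow as the square root of the *total* flow through the star. For $\kappa>0$, let $\mathcal H_\kappa$ be the convex set of pairs $(\alpha,\beta)\ge0$ such that
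$$T:=\alpha(A)=\beta(B)\le u(A)v(B),\qquad \alpha_i^2\le4\kappa u_i^2\,T,\qquad \beta_j^2\le\frac{4v_j^2}{\kappa}\,T .$$

> **Lemma 1. Approximation of a block by hubs**
>
> Let $\kappa$ range over $L$ consecutive powers of two, from $\kappa_-\le\min_Bv/(2u(A))$ to $\kappa_+\ge v(B)/\min_Au$. Then
> $$\mathcal M(u,v)\ \subseteq\ \sum_\kappa\mathcal H_\kappa\ \subseteq\ 4L\cdot\mathcal M(u,v).$$

The proof (§A.1) cuts a staircase region into angular sectors.

We draw $\mathcal H_\kappa$ with two new nodes $h,h'$, a central arc $h\to h'$ carrying $T$, and spokes $i\to h$ and $h'\to j$. Every constraint then has the form
$$x_a^2\le\omega_a\,x_{p(a)},\tag{1}$$
where the **parent** $p(a)$ is the central arc, which is also its own parent. Given any map $p$ from arcs to arcs and weights $\omega>0$, we call a circulation **admissible** if it satisfies (1) on every arc.

**Optimizing under parabolic constraints.** These constraints couple different arcs, so algorithms for separable convex flows do not apply. Nevertheless, we can optimize within a constant factor.

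> **Proposition 2. Parabolic circulations**
>
> Consider a graph with $m$ arcs, each lying on a directed cycle. Let $\omega$, the costs $c$ and a target $G>0$ be short. In deterministic time $m^{1+o(1)}$, one can either find a short admissible $x$ with $\langle c,x\rangle\le-G/32$, or correctly declare that no admissible circulation has cost at most $-G$.

The proof (§A.2) uses the $\ell_1$ potential reduction method and the power barrier of Chen et al. (2022). The new ingredient is a penalty on $x_a^2/x_{p(a)}$. When this ratio is too large, moving towards any admissible point reduces it fast enough to pay for the motion of $a$ and of $p(a)$ separately. The coupling therefore disappears from the step subproblem.

**Keeping the residual network factored.** We remove the approximation error by solving again in the residual network, as Axiotis et al. (2021) do for small summands. This requires a factorization that does not grow from round to round. We therefore store only marginals, and rebuild a structured flow from them in each round.

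> **Lemma 2. Pooling**
>
> Let $u,v$ be short integer vectors, let $(\alpha,\beta)\in\mathcal M(u,v)$ be short, and put $s=|A|+|B|$. With $O(s\log^2s)$ operations on ratios of short numbers, one can construct a flow $P$ with these marginals, in the following form. Both $P$ and $uv^\top-P$ are sums of nonnegative rank-one matrices with disjoint supports and total size $O(s\log s)$. The left factor of each is a restriction of $u$.

The construction (§A.3) is a weighted form of the greedy algorithm of Gale (1957) and Ryser (1957). It is fast for the same reason as the pool adjacent violators algorithm: pooled rows never separate.

**Differentiation.** Logarithmically many minimum cuts yield the projection, by the bisection method of Hochbaum (2001). The Jacobian has the averaging form found by Djolonga & Krause (2017). Let $y=z-r^K_\varepsilon(\theta)$. Join $i$ and $j$ when $y_i=y_j$ and $K_{ij}+K_{ji}>0$, and call the connected components **clusters**. If $\Pi$ averages over each cluster, then
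$$\frac{\partial r^K_\varepsilon(\theta)}{\partial\theta}=-\frac1\varepsilon\,(I-\Pi).\tag{2}$$
At points of nondifferentiability, (2) belongs to Clarke's generalized Jacobian.

## 6 Applications

In this section, $d$ is fixed and all numerical inputs are short. The proofs are in §A.6.

### 6.1 Windows, orders and transport

> **Corollary 1. Weights defined by comparisons**
>
> Let $K_{ij}=u_iv_j\,\phi\big(\mathbf 1[s_{i1}<t_{j1}],\dots,\mathbf 1[s_{id}<t_{jd}]\big)$, with $u,v,\phi\ge0$. Soft local ranks and minimum $s$–$t$ cuts for $K$ can be computed exactly in time $n^{1+o(1)}$.
>
> The same holds for the optimal value of transport between $n$ weighted points in $\mathbb R^d$, with $\ell_1$ cost and capacity constraints $P_{ij}\le u_iv_j$.

The first part covers rolling ranks, image windows of any size, Kendall's $\tau$ and the concordance index. It also gives minimum $s$–$t$ edge cuts in interval, permutation and box-intersection graphs, given their representations, in time almost linear in the number of *vertices*. The second part is a discrete version of the problem of Korman & McCann (2015).

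### 6.2 Gaussian kernels

> **Corollary 2. Kernel ranks and fully connected random fields**
>
> Let $K_{ij}=\exp(-\|q_i-q_j\|^2)$ for points $q_1,\dots,q_n\in\mathbb R^d$, and let $\log(1/\delta)\le\log^{O(1)}n$. In time $n^{1+o(1)}$, one can compute $r^K_\varepsilon(\theta)$ to Euclidean error $\delta$. In the same time, for any $f\in\mathbb R^n$, one can minimize
> $$f(S)+\sum_{i\in S,\ j\notin S}K_{ij}$$
> over $S\subseteq[n]$ to additive error $\delta$.

This energy is the binary, single-kernel case of the model of Krähenbühl & Koltun (2011). Their mean-field iterations are fast but do not guarantee a global minimum.

### 6.3 Three factors

> **Proposition 3. Hardness beyond two factors**
>
> If Theorem 2 held for products $K=UXV^\top$ of three $0/1$ matrices with $N$ nonzero entries in total, then the triangles of an $m$-edge graph could be counted in time $m^{1+o(1)}$.

Even detecting a triangle in this time was conjectured to be impossible by Abboud & Vassilevska Williams (2014).

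## 7 Conclusion

Minimum cuts, minimum-cost flows and soft ranks can be computed in time almost linear in the size of a nonnegative factorization. The speed of the permutahedron projection thus extends to windows, orders and kernels. The result is asymptotic: its $N^{o(1)}$ factor, inherited from Fact 1, is large, and we report no experiments. A practical solver for parabolic circulations, and an extension to signed factorizations, remain open.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1 (Approximation of a block by hubs)

**Second inclusion.** Let $(\alpha,\beta)\in\mathcal H_\kappa$ with $T>0$. The matrix $P=\alpha\beta^\top/T$ has marginals $(\alpha,\beta)$. Multiplying the two spoke constraints gives $P_{ij}\le4u_iv_j$. Summing over the $L$ hubs proves the claim.

**First inclusion.** The sum of the hubs is convex, so it suffices to treat a vertex of $\mathcal M(u,v)$. A vertex is the unique maximizer of some function $\langle f,\alpha\rangle+\langle f',\beta\rangle$. It therefore comes from the flow $P_{ij}=u_iv_j\mathbf 1[f_i+f'_j>0]$.

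Place the rows on the positive $s$-axis as consecutive intervals of lengths $u_i$, in decreasing order of $f_i$. Place the columns on the $t$-axis in the same way. The cells with $P_{ij}>0$ form a down-closed region $Y$ of the quadrant. The marginals are the areas of $Y$ within the row and column strips.

Split $Y$ into the sectors
$$Y_\kappa=Y\cap\{\kappa s\le t<2\kappa s\},$$
omitting the lower bound for $\kappa_-$ and the upper bound for $\kappa_+$. Assign the marginals of $Y_\kappa$ to hub $\kappa$. Its total flow is $T=\operatorname{area}(Y_\kappa)\le u(A)v(B)$.

If the vertical and horizontal sections of $Y_\kappa$ have lengths at most $\sigma$ and $\tau$, then $\alpha_i\le u_i\sigma$ and $\beta_j\le v_j\tau$. It thus suffices to check that $\sigma^2\le4\kappa T$ and $\tau^2\le4T/\kappa$.

- **Case $\kappa_-<\kappa<\kappa_+$.** Let $s_0=\sup\{s:(s,\kappa s)\in Y\}$. As $Y$ is down-closed, $Y_\kappa\subseteq\{s\le s_0\}$. We may take $\sigma=\kappa s_0$ and $\tau=s_0$. Moreover, $Y_\kappa$ contains the open triangle with vertices $(0,0)$, $(s_0/2,\kappa s_0)$ and $(s_0,\kappa s_0)$. Hence $T\ge\kappa s_0^2/4$.
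- **Case $\kappa=\kappa_-$.** The sector lies in the strip of the first column. It is therefore a triangle $\{s\le s_0,\ t<2\kappa s\}$, with $T=\kappa s_0^2$, $\sigma=2\kappa s_0$ and $\tau=s_0$.
- **Case $\kappa=\kappa_+$.** The sector lies in the strip of the first row. It is a triangle $\{\kappa s\le t\le t_0\}$, with $T=t_0^2/(2\kappa)$, $\sigma=t_0$ and $\tau=t_0/\kappa$.

Both inequalities hold in each case. ∎

### A.2 Proof of Proposition 2 (Parabolic circulations)

Scaling $x$, $\omega$ and $G$ by a common power of two, we may assume that $\omega\le1/16$.

**Potential.** Let $d_a=|p^{-1}(a)|$, so that $\sum_a(1+d_a)=2m$. For $x>0$ and an integer $k$ chosen below, put
$$\zeta_a=\frac{x_a^2}{5\omega_ax_{p(a)}},\qquad \Phi(x)=\frac{20m}{G}\langle c,x\rangle+\frac1k\sum_a\zeta_a^k+k\sum_a(1+d_a)\,x_a^{-1/k}.$$
Its gradient $g$, and the lengths $\ell$ that we use, are
$$g_a(x)=\frac{20m}{G}c_a+\frac1{x_a}\Big(2\zeta_a^k-\sum_{b:\,p(b)=a}\zeta_b^k-(1+d_a)x_a^{-1/k}\Big),$$
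$$\ell_a(x)=\frac1{x_a}\Big(2\zeta_a^k+\sum_{b:\,p(b)=a}\zeta_b^k+(1+d_a)x_a^{-1/k}\Big).$$

**Starting point.** In each strongly connected component, fix an in-tree and an out-tree with a common root. Close each arc into a walk through the root, and add up these walks. Using subtree sums, this gives in linear time a circulation with entries in $[1,3m]$.

Scale it by a small power of two, so that all $\zeta_a\le1$ and the linear term of $\Phi$ has magnitude at most $m$. Choose $k\ge12$, polylogarithmic in $m$, such that $5mk^2\le2^k$ and all $x_a^{-1/k}\le2$. The initial potential is then at most $2m+4mk$.

**Invariants.** The algorithm decreases $\Phi$ and stops as soon as $\langle c,x\rangle\le-G/2$. Until then, the linear term exceeds $-10m$. The other terms therefore total at most $12m+4mk\le5mk$, which gives
$$\sum_a(1+d_a)x_a^{-1/k}\le5m,\qquad\zeta_a\le2,\qquad(5m)^{-k}\le x_a\le1.\tag{3}$$
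For the bound $x_a\le1$, apply $\zeta_a\le2$ to an arc with the largest flow, which yields $x_a\le10\omega_a$.

**A good direction exists.** Suppose that $x^\star$ is admissible with cost at most $-G$, and that the algorithm has not stopped. We claim that $D=x^\star-x$ satisfies
$$\langle g(x),D\rangle+\tfrac15\|D\|_{\ell(x)}<0.\tag{4}$$
Put $q_a=x^\star_a/x_a\ge0$. Then $D_a/x_a=q_a-1$ and $|D_a|/x_a\le q_a+1$. Admissibility of $x^\star$ reads $q_{p(a)}\ge5\zeta_aq_a^2$. We bound the contribution of each term of $\Phi$ to (4).

The linear term contributes less than $-10m$.

The penalty of arc $a$ contributes at most
$$\zeta_a^k\Big(2q_a-q_{p(a)}-1+\tfrac15(2q_a+q_{p(a)}+3)\Big)\le\zeta_a^k\Big(\tfrac{12}5q_a-4\zeta_aq_a^2-\tfrac25\Big)\le\zeta_a^k\Big(\frac9{25\zeta_a}-\frac25\Big).$$
This is negative if $\zeta_a\ge1$, and at most $1$ otherwise.

The barrier of arc $a$ contributes at most
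$$(1+d_a)x_a^{-1/k}\Big(1-q_a+\tfrac15(1+q_a)\Big)\le\tfrac65(1+d_a)x_a^{-1/k}.$$

By (3), the total is less than $-10m+m+6m<0$. This proves (4).

**Algorithm.** Let $\eta$ be a power of two between $1/(800k\chi)$ and $1/(400k\chi)$. We keep an estimate $\bar x$, initially equal to $x$. We give the structure of Fact 1 the vectors $\bar g=g(\bar x)$ and $\bar\ell=\ell(\bar x)$. The magnitude of each nonconstant monomial is rounded up with relative error at most $k\eta$. The constant term of $\bar g_a$ is rounded with error at most $k\eta$. By (3), these numbers are short and
$$\bar\ell_a\ge(1+d_a)/\bar x_a\ge1.\tag{5}$$

We call Step until it fails or the stopping rule applies. Whenever a report or an Update reveals that $|x_a-\bar x_a|>\eta\bar x_a$, we **refresh** $a$. That is, we set $\bar x_a=x_a$ and update the affected arcs: $a$, its parent and its children. With the sums over children stored, this takes at most $2+d_a$ Updates and $O(1+d_a)$ monomial evaluations. Each arc is refreshed at most once between two Steps.

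**Progress.** By (5) and the reporting rule, $|x_a-\bar x_a|\le2\eta\bar x_a$ before each Step. The Step changes $x_a$ by at most $\eta/\bar\ell_a\le\eta\bar x_a$. Every point $x'$ of the segment from $x$ to $x+\Delta$ thus satisfies $|x'_a/\bar x_a-1|\le3\eta$, and in particular is positive.

In each monomial of $\ell_a$, the exponents have absolute values summing to at most $4k$. The nonconstant monomials of $g_a$ are the same up to sign. Including the rounding errors, we get
$$|g_a(x')-\bar g_a|,\ |\ell_a(x')-\bar\ell_a|\ \le\ 20k\eta\,\bar\ell_a\ \le\ \frac{\bar\ell_a}{20\chi}.\tag{6}$$
Integrating the gradient along the segment gives
$$\Phi(x+\Delta)-\Phi(x)\le-\frac\eta\chi+\frac\eta{20\chi}\le-\frac\eta{2\chi}.$$
So $\Phi$ decreases, (3) persists by induction, and the number of Steps is $t=O(mk\chi/\eta)=m^{1+o(1)}$. None of this uses the existence of $x^\star$.

If $x^\star$ exists, then (4) and (6) give
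$$\langle\bar g,D\rangle\le\Big(-\tfrac15\cdot\tfrac{19}{20}+\tfrac1{20}\Big)\|D\|_{\bar\ell}\le-\tfrac1{10}\|D\|_{\bar\ell}.$$
A failed Step therefore proves that no $x^\star$ exists.

Otherwise, the algorithm stops with $\langle c,x\rangle\le-G/2$. The last Step changes each coordinate by a factor within $1\pm2\eta$, so $\zeta_a\le3$ at the end. Hence $x_a^2\le15\omega_ax_{p(a)}$, and $x/16$ is admissible with cost at most $-G/32$.

**Running time.** Before each refresh of $a$, its flow has moved by more than $\eta\bar x_a$ since the previous refresh or the start. By (5), this motion contributes more than $\eta(1+d_a)$ to the sum of $\|\Delta\|_{\bar\ell}$ over all Steps. That sum is at most $\eta t$. All refreshes together thus cause at most $2t$ Updates, and Fact 1 bounds the total time by $m^{1+o(1)}$. ∎

### A.3 Proof of Lemma 2 (Pooling)

Call $h_i=\alpha_i/u_i$ the **level** of row $i$. By the max-flow min-cut theorem, nonnegative marginals with equal totals are feasible if and only if
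$$\beta(J)\le\sum_iu_i\min\{h_i,v(J)\}\qquad\text{for all }J\subseteq B.\tag{7}$$

**Removing a column.** For a column $j$ and $\tau\ge0$, let $\pi_i=\min\{(h_i-\tau)_+,v_j\}$. Choose $\tau$ such that $\sum_iu_i\pi_i=\beta_j$. It exists by continuity and by (7) for $J=\{j\}$. Set $P_{ij}=u_i\pi_i$ and $h'_i=h_i-\pi_i\ge0$.

We check that (7) persists. Let $J\subseteq B\setminus\{j\}$ and $t=v(J)$. If $t\le\tau$, then $\min\{h'_i,t\}=\min\{h_i,t\}$, so the inequality for $J$ is unchanged. If $t>\tau$, then
$$\min\{h'_i,t\}=\min\{h_i,t+v_j\}-\pi_i,$$
so the inequality follows from the old one for $J\cup\{j\}$.

The totals also remain equal. After the last column, all levels are therefore zero, and $P$ has the required marginals.

**Structure.** Sort the rows by decreasing level. The map $h_i\mapsto h'_i$ is nondecreasing, so this order stays valid. We maintain pools of consecutive rows with equal levels, starting from singletons.

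For column $j$, we have $\pi=v_j$ on the prefix of pools above $\tau+v_j$, and $\pi=0$ on the suffix below $\tau$. On each remaining pool, $\pi$ is constant. These remaining pools all fall to level $\tau$, and we merge them. There are fewer than $|A|$ pairwise merges overall. The vectors $\pi$ of all columns thus have at most $|A|+3|B|$ constant pieces in total.

Split each piece into $O(\log s)$ dyadic intervals. For each dyadic interval $I$, collect the columns that use it. Their entries in the rows $I$ form a rank-one matrix with left factor $u_I$, both in $P$ and in $uv^\top-P$. The supports are disjoint, and the total size is $O(s\log s)$.

**Cost.** Keep the pools in a balanced tree, with sums of $u_i$ and $u_ih_i$ and with lazy subtraction of levels on prefixes. For a given $\tau$, the monotone function $\sum_iu_i\pi_i$ is then evaluated in $O(\log s)$ operations. Its breakpoints form two sorted lists, $h_i$ and $h_i-v_j$. Two binary searches and one linear equation give $\tau$.

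Denominators do not accumulate. A prefix pool $I$ loses the integer mass $u(I)v_j$, and the merged pool loses the rest of $\beta_j$. The mass of each pool therefore stays on the input's fixed-point grid, and its level is this mass divided by an integer. ∎

### A.4 Proof of Theorem 1 (Flows in factored networks)

**One round.** We store the marginals of a feasible circulation, initially zero, and repeat the following.

1. Apply Lemma 2 to every input block. The residual network has forward capacities $uv^\top-P$, and backward capacities $P^\top$ with negated costs. It is a factored network of size $O(N\log N)$.
2. In each residual block, consider the factor that is not a restriction of $u$. Delete its entries below $\delta'=\delta/(8N^3W^2)$, and round the others down to powers of two.
3. Replace each residual block by its hubs, with the costs placed on the spokes. Let $L=O(\log(NW/\delta))$ be a power of two that bounds the number of hubs per block. Delete all arcs that lie on no directed cycle. The parent of a surviving spoke survives, since it lies on every cycle through that spoke.
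4. Run Proposition 2 for each power of two $G\in[\delta/8,\,2N^2W^3]$, padding the graph to at least $N$ arcs if needed. Keep the cheapest output, or zero if there is none, and divide it by $4L$.
5. Add the resulting forward marginals to the stored ones, and subtract the backward marginals.

By the second inclusion of Lemma 1, step 4 gives a feasible residual circulation. The stored marginals therefore remain those of a feasible circulation.

The hub graph has $N\log^{O(1)}N$ arcs. Thanks to step 2, the bit length of its data is bounded independently of the round, and so is that of the output. Each round thus takes time $N^{1+o(1)}$, and the stored marginals stay short.

**Convergence.** Let $\gamma\le2N^2W^3$ be the current optimality gap, and suppose that $\gamma>\delta$. The residual network, which has at most $2N^2$ arcs, contains a circulation of cost $-\gamma$.

Decompose this circulation into simple cycles, and remove those that use an arc deleted in step 2. Each such arc has capacity below $W\delta'$. Each cycle has unit cost at most $2NW$ in magnitude. The cost therefore changes by at most $4N^3W^2\delta'=\delta/2$.

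Halving what remains respects the rounded capacities and has cost at most $-\gamma/4$. By the first inclusion of Lemma 1, the hub graph has an admissible circulation of the same cost.

Proposition 2 thus succeeds for the target $G\in(\gamma/8,\gamma/4]$, and the round reduces the gap by at least $\gamma/(1024L)$. After $O(L\log(NW/\delta))$ rounds, the gap is at most $\delta$. The minimum cost is an integer, so rounding down recovers it. This proves part 1.

**Minimum cut.** For terminals $s,t$, set all costs to zero. Add an arc $t\to s$ of cost $-1$ whose capacity exceeds the total capacity. Part 1 with $\delta=1/(4N^2)$ gives an $s$–$t$ flow whose value is within $\delta$ of the maximum $F^\star$.

Remove the added arc and form the residual network by Lemma 2. Let $S$ be the set reachable from $s$ through residual arcs of capacity greater than $\delta$. Then $t\notin S$, since otherwise the flow could grow by more than $\delta$.

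The capacity of the cut $S$ equals the flow value plus the residual capacity leaving $S$. It is therefore at most $F^\star+2N^2\delta<F^\star+1$. By integrality, the cut is minimum.

To find $S$, sort the heads of each residual block by decreasing weight. When a tail is reached, visit and remove all remaining heads whose arc from that tail has capacity above $\delta$. These form a prefix of the list, so the search takes $N\log^{O(1)}N$ time. ∎

**Remark (exactly optimal flows).** We can use isolation, as Daitch & Spielman (2008) do. The feasible marginals form a polytope with integer vertices, with at most $N$ coordinates in $[0,R]$, where $R=NW^2$. Multiply the costs $c_i,c'_j$ by $3N^2R^2$, and add independent uniform integers from $[0,2NR]$.

With probability at least $1/2$, the optimal vertex is unique (Klivans & Spielman, 2001). It is optimal for the original costs, since the perturbation contributes between $0$ and $2N^2R^2$. Every other vertex costs at least one more. A solution with gap below $1/(2R)$ therefore rounds to it coordinatewise.

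### A.5 Proof of Theorem 2 (Exact soft local ranks)

Scaling $K$ and $z$ together scales the projection, so we may assume that $U,V,z$ are integral. Let $\mu$ be the projection and $y=z-\mu$. Then $\mu$ maximizes $\langle\cdot,y\rangle$ over $\mathcal P_K$.

**Level sets are minimum cuts.** Put
$$F(S)=\sum_{i,j}K_{ij}\,\mathbf 1[\{i,j\}\cap S\ne\emptyset].$$
We have $\mu(S)\le F(S)$ for all $S$. Equality holds for every upper level set of $y$, because a segment whose endpoints have different values of $y$ places its mass on the larger one. Hence
$$F(S)+\sum_{i\in S}(t-z_i)\ \ge\ \sum_{i\in S}(t-y_i),\tag{8}$$
with equality at $S=\{y>t\}$. If $t$ is not a coordinate of $y$, this set is the unique minimizer of the right side, and thus of the left side.

Moreover, if $X=\{y=t\}$ is nonempty and $S=\{y>t\}$, then
$$t=\frac{z(X)-F(S\cup X)+F(S)}{|X|}.\tag{9}$$
The coordinates of $y$ therefore have denominators at most $n$, and distinct ones differ by at least $1/n^2$.

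**Bisection.** Take the least $b$ with $2^b>2n^2$. We use as thresholds only odd multiples of $2^{-b}$, which are never coordinates of $y$. Start with an interval that contains all coordinates, has thresholds as endpoints, and whose length is a short power of two.

In each round, the items are divided into classes according to the interval that contains $y_i$. We split each class at the midpoint $t$ of its interval. Consider a class $X$, and let $S_0$ be the union of the higher classes. It suffices to minimize the left side of (8) over sets $S_0\cup Y$ with $Y\subseteq X$. For these sets,
$$F(S_0\cup Y)-F(S_0)=\sum_{i\in Y,\ j\in X\setminus Y}K_{ij}+\sum_{i\in Y}\Big(\sum_{j\notin S_0}K_{ji}+\sum_{j\notin S_0\cup X}K_{ij}\Big).$$
This is a cut function plus a linear term.

Prefix sums within each block give all the linear coefficients in $O(N\log N)$ operations. We represent the linear terms by arcs from a source or to a sink. Restricting the blocks to the classes does not increase their total size. After scaling by $2^b$, one call to Theorem 1 thus splits all classes at once.

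After polylogarithmically many rounds, the intervals have length $2^{1-b}<1/n^2$. Each class is then a level set, and (9) gives $y$ and $\mu$ exactly.

**Jacobian.** Let $\Gamma$ be the face of $\mathcal P_K$ that maximizes $\langle\cdot,y\rangle$. It is a translate of the sum of the segments $K_{ij}[e_i,e_j]$ with $y_i=y_j$. Its direction space $E$ therefore consists of the vectors that sum to zero on each cluster.

The normal cone $C$ of $\Gamma$ spans $E^\perp$. Thus $\Gamma+C$ is a full-dimensional convex set containing $z$. On this set, the projection is affine with linear part $I-\Pi$. This proves (2) where the Jacobian exists, and shows that (2) is a limit of Jacobians elsewhere.

To find the clusters, group the nodes of each block by their value of $y$, and connect each group that meets both $A$ and $B$. This takes $O(N\log N)$ operations. Applying $\Pi$ then takes $O(n)$. ∎

### A.6 Proofs for §6 (Applications)

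**Corollary 1.** We use multidimensional divide and conquer (Bentley, 1980). Sort the row and column keys of the first comparison together, placing column keys first among ties, and split at the median. On each of the two rectangles that pair one half with the other, this comparison is constant. Recurse there on the remaining comparisons, and recurse within each half on all of them.

This partitions $[n]^2$ into rectangles of total side length $O(n\log^dn)$, on each of which all $d$ outcomes are constant. On each rectangle, $K$ has rank at most one, so Theorems 1 and 2 apply.

For transport, compare the $d$ coordinates of the points. On each rectangle, the $\ell_1$ distance has the form $c_i+c'_j$. Add a node with arcs to the sources and from the destinations, whose capacities are the supplies and demands. Give the arcs to the sources a negative cost whose magnitude exceeds that of every simple path of transport arcs and their reversals. An optimal circulation then ships as much as possible, at minimum transport cost. ∎

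**Corollary 2.** Let $\delta_0=\delta/(4n^2)$. Divide space into unit cubes, and discard pairs of cubes at distance greater than $\sqrt{\log(1/\delta_0)}$. For a remaining pair with lower corners $o,o'$, write the points as $o+s$ and $o'+t$ with $s,t\in[0,1)^d$. With $w=o-o'$,
$$e^{-\|w+s-t\|^2}=e^{-\|w+s\|^2}\cdot e^{2\langle w,t\rangle-\|t\|^2}\cdot e^{2\langle s,t\rangle}.$$
We expand the last factor as in Yang et al. (2003). Truncating at degree $O(\log(1/\delta_0))$ leaves relative error $\delta_0$. Since $s,t\ge0$, every monomial is a nonnegative rank-one term. Rounding the factors to short numbers gives a matrix $\tilde K$ with a factorization of size $n\log^{O(d)}(1/\delta_0)$, and
$$\sum_{i,j}|K_{ij}-\tilde K_{ij}|\le2n^2\delta_0=\delta/2.$$

Every energy changes by at most $\delta/2$, so Theorem 1 proves the second claim.

For the first, Moreau's identity shows that $y=z-\mu$ minimizes $\frac12\|y-z\|^2+H(y)$, where $H(y)=\sum_{i,j}K_{ij}\max\{y_i,y_j\}$. Define $\tilde H$ and $\tilde y$ likewise from $\tilde K$. The function $H-\tilde H$ is $(\delta/2)$-Lipschitz. Adding the two strong convexity inequalities gives
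$$\|y-\tilde y\|^2\le(H-\tilde H)(\tilde y)-(H-\tilde H)(y)\le\tfrac\delta2\,\|y-\tilde y\|.$$
Theorem 2, applied to $\tilde K$, completes the proof. ∎

**Proposition 3.** Let $X$ be the adjacency matrix of a graph whose vertices are numbered by integers. Create a left item and a right item for each ordered adjacent pair, so that $n=4m$. Give weight $X_{ab}$ to the comparison of left item $(w,a)$ with right item $(w',b)$, and weight zero to all other pairs. Then $K=UXV^\top$ with $O(m)$ nonzero entries in the three factors.

Give the left item the score $2w$. Give the right item the score $2w'+1$ in a first evaluation and $2w'-1$ in a second. The two hard ranks of left item $(w,a)$ differ by the number of common neighbors of $w$ and $a$. These differences add up to six times the number of triangles.

Finally, take $\varepsilon=1/(2n)$. Compared scores differ by at least one, and hard ranks lie in $[0,n]$. Hence $z-r^K(\theta)$ orders every compared pair as $z$ does. The point $r^K(\theta)$ therefore maximizes $\langle\cdot,z-r^K(\theta)\rangle$ over $\mathcal P_K$, which means that it is the projection of $z$. Two evaluations of the soft ranks thus count the triangles. ∎
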